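\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bs}{\langle s\rangle}
\newcommand{\qed}{\hfill$\square$}

\title{The Order of the Minimum Time\\ for Linear Systems with Time-Varying Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the order of the guaranteed minimum time, near the origin, for a constrained continuous-time linear system with a controllable nominal model. The coefficients may vary arbitrarily in time within intervals of size $\eps$. The minimum is taken over all causal controllers with exact state measurements and freely chosen sampling instants. The answer depends on an index $\chi$, computed from the degrees of the solutions of a linear polynomial equation. If $\chi>0$, the origin cannot be reached robustly from any state outside a proper subspace. From such states near the origin, and for small $\eps$, the time needed to reach accuracy $r\to0$ is of order $\eps^{1/\chi}\log(1/r)$. If $\chi\le0$ and $\eps>0$ is small, the origin is reached exactly, and the minimum time from $\rho b$ is $\rho^{1/w(b)+o(1)}$ as $\rho\to0$. The number $w(b)$ does not depend on $\eps$, can be computed to any accuracy and, unlike its nominal counterpart, need not be an integer. Both orders are attained by a tube-based feedback whose kernels are computed offline.
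\end{abstract}

\section{Introduction}

Steering a constrained linear system to the origin in minimum time is a classical control problem. When the model is known, the local answer is provided by the Kalman matrix: the worst minimum time over a ball of radius $\rho$ is of order $\rho^{1/k}$, where $k$ is the controllability index \cite{seidman}.

Quartullo, Garulli and Leomanni \cite{source} pose this problem for systems whose matrices are only known to lie in an interval matrix. Their discrete-time Model Predictive Control (MPC) scheme bounds the prediction error by a convolution with kernels computed offline. It reaches, in finitely many steps, a neighborhood of the origin that depends on the realized trajectory. This leaves open whether the residual error is due to the scheme and its sampling period or to the uncertainty itself. It also leaves open how long the best possible controller would take.

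Several lines of work give sufficient conditions for exact arrival under uncertainty. Korobov and Revina \cite{korobov} construct bounded finite-time feedbacks for a perturbed canonical system and estimate the time of motion. Multi-input systems with matched and unmatched perturbations are treated in \cite{polyakov} by implicit Lyapunov functions, and time-varying gains are used in \cite{song}. For asymptotic stabilization, Wei \cite{wei} characterizes the uncertainty patterns under which a class of single-input systems is quadratically stabilizable for arbitrarily large bounds.

Much less is known in the opposite direction. The review \cite{bingol} points out that necessary conditions are scarce and that sharp lower bounds under uncertainty and actuator limits are difficult to obtain. The limits derived in \cite{abdelaal} are caused by bounds on the feedback gain. One obstacle is that nonlinear controllers can outperform linear ones under time-varying uncertainty \cite{blanchini}, so the failure of a linear design proves nothing about the minimum time.

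The contribution of this paper is a pair of matching upper and lower bounds on the order of the minimum time, valid for every controllable nominal pair and every pattern of uncertain entries. The plant is modeled in continuous time, so that the answer does not depend on a sampling period. The uncertain entries are allowed to vary in time, a case which the error bounds of \cite{source} also cover. The upper bounds extend the convolution estimate of \cite{source} to a feedback acting on several time scales. The lower bounds hold for nonlinear and adaptive controllers. They rest on a polyhedral function of the state, built from a linear-quadratic regulator, none of whose facets is nearly parallel to a coordinate axis.

Section~\ref{sec:notation} collects the algebraic preliminaries, and Section~\ref{sec:PF} defines the minimum time. The control law and the main theorems are given in Section~\ref{sec:main}. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}. The longer proofs are in the Appendix.

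\section{Notation and preliminaries}\label{sec:notation}

\subsection{Notation}
Absolute values, inequalities, maxima and powers $\alpha^\ell$ involving vectors or matrices are taken entrywise. The symbol $\|\cdot\|$ denotes the $1$-norm, $\one$ is the vector of ones, and $e_i$ is the $i$th unit vector. The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Throughout, $A\in\RR^{n\times n}$ and $B\in\RR^{n\times m}$ form a controllable pair, $p=n+m$, and
$$S=[A\quad B],\qquad M(s)=[sI-A\quad -B].$$
A \emph{basis} is a set $I$ of $n$ column indices such that the minor $\mu_I=\det M_I$ is not identically zero. The \emph{state basis} $\{1,\dots,n\}$ is the only one whose minor has degree $n$. Let $R$ be the largest modulus of a zero of these minors, and let $\alpha_0=\max\{2,4R\}$. For $|s|\ge\alpha_0/2$, each $|\mu_I(s)|$ is within constant factors of $|s|^{\deg\mu_I}$.

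\subsection{Properties of weighted degrees}
A \emph{nominal trajectory from $b$} is a signal $z=(x,u)$ with $\dot x=Sz$ and $x(0)=b$. Its Laplace transform, where it exists, solves
\begin{equation}\label{eq:bezout}
M(s)y(s)=b.
\end{equation}
Each basis gives a \emph{basic solution} $y^I$, equal to $M_I^{-1}b$ on $I$ and to zero elsewhere. Its nonzero entries have degrees in $[-n,n-1]$, and these degrees are negative for the state basis. There is also a polynomial solution of degree less than $n$. Indeed, write $b=\sum_{k<n}A^kBv_k$, take $-\sum_ks^kv_k$ as the input part, and note that $sI-A$ divides $A^k-s^kI$.

\begin{definition}\label{def:f}
For $b\ne0$, $\ell\in\RR^p$ and $\sigma\ge1$, let
$$\varphi(b,\ell,\sigma)=\min_y\max_k(\ell_k+\sigma\deg y_k),\qquad \varphi_0(b,\ell)=\min_y\max_k(\ell_k+\deg y_k).$$
The first minimum is over the rational solutions of \eqref{eq:bezout}, and the second is over its polynomial solutions of degree less than $n$. Set
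$$f_\sigma(b,\ell)=\sup_{\sigma'\ge\sigma}\varphi(b,\ell,\sigma')\quad(\sigma>1),\qquad
f_1(b,\ell)=\max\Big\{\varphi_0(b,\ell),\ \sup_{\sigma'\ge1}\varphi(b,\ell,\sigma')\Big\}.$$
\end{definition}
In words, if signal $k$ has price $\alpha^{\ell_k}$ with $\alpha$ large, then $\alpha^{\varphi}$ is the price of removing $b$ at frequency $\alpha^\sigma$. The polynomial solutions account for the frequencies below $\alpha$.

A basis is called \emph{dominant at $(\ell,\sigma)$} if it maximizes $\sigma\deg\mu_I-\sum_{k\in I}\ell_k$.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(i)] If $I$ is dominant at $(\ell,\sigma)$, then $y^I$ attains $\varphi(b,\ell,\sigma)$, and $G=M_I^{-1}M$ satisfies
\begin{equation}\label{eq:cramer}
\ell_k+\sigma\deg G_{kl}\le\ell_l,\qquad k\in I,\quad 1\le l\le p.
\end{equation}
\item[(ii)] For fixed $\ell$, the half-line $\sigma\ge1$ splits into at most $n+1$ closed intervals, on each of which one basis is dominant. On the unbounded interval this is the state basis. If all entries of $\ell$ are equal, the state basis is dominant for every $\sigma\ge1$.
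\item[(iii)] The function $f_\sigma(b,\ell)$ is finite, nonincreasing in $\sigma$, and continuous and nondecreasing in $\ell$. It satisfies $f_\sigma(b,\ell+t\one)=f_\sigma(b,\ell)+t$, and $f_\sigma(b,\ell)\le\max_k\ell_k-\sigma$ if $\sigma>1$. For rational $\sigma$, it is piecewise affine in $\ell$, with finitely many pieces and rational coefficients.
\end{enumerate}
\end{proposition}
\emph{Proof.} By Cramer's rule, $G_{kl}$ is zero or equals $\pm\mu_{I'}/\mu_I$, where $I'$ is obtained from $I$ by replacing $k$ with $l$. Dominance gives \eqref{eq:cramer}. Every solution $y$ satisfies $y^I_k=\sum_lG_{kl}y_l$ for $k\in I$, so $y^I$ is optimal. Item (ii) describes the upper envelope of finitely many lines with slopes in $\{0,\dots,n\}$. In (iii), the state basis gives $\varphi(b,\ell,\sigma)\le\max_k\ell_k-\sigma$. Monotonicity and the translation rule follow from the definition, and they imply continuity. Finally, only finitely many integer degree patterns enter $\varphi$ and $\varphi_0$, and $\sigma'$ can be removed by Fourier--Motzkin elimination.\qed

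\section{Problem Formulation}\label{sec:PF}
Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=\big(S+D(t)\big)z(t),\qquad z=(x,u),\qquad |D(t)|\le\eps\Delta,
\end{equation}
where $\Delta\in\RR^{n\times p}$ is known, nonnegative and nonzero. Every measurable $D(\cdot)$ satisfying the bound is admissible. The state and input must satisfy $z(t)\in\ZZ$, where $\ZZ$ is compact and convex, with the origin in its interior. Fix $\rho_0\in(0,1]$ and $\rho_1$ such that
$$\{\|z\|\le\rho_0\}\subseteq\ZZ\subseteq\{\|z\|\le\rho_1\}.$$

A \emph{controller} for the initial state $x_0$ acts as follows. At each sampling instant $t_k$, starting from $t_0=0$, it knows $x$ on $[0,t_k]$. By an arbitrary rule, it then chooses $t_{k+1}>t_k$ and a measurable input on $[t_k,t_{k+1})$. Its inputs are bounded by a constant that does not depend on $D$. If the sampling instants accumulate at a finite time, the input is zero afterwards. This class contains every MPC scheme with bounded inputs, whatever its horizon, tube and sampling period.

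\begin{definition}
For $r\ge0$, the \emph{robust minimum time} $T_\eps(x_0,r)\in[0,\infty]$ is the infimum of the numbers $T$ for which some controller has the following property: for every admissible $D$, there is $t^*\le T$ such that $\|x(t^*)\|\le r$ and $z(t)\in\ZZ$ for almost all $t\le t^*$. The time for exact arrival is $T_\eps(x_0)=T_\eps(x_0,0)$.
\end{definition}
In particular, $T_0(x_0)$ is the nominal minimum time.

\section{Order of the Robust Minimum Time}\label{sec:main}
If $\Delta_{ij}>0$, the signal $z_j$ generates a disturbance along $e_i$. Removing that disturbance requires other signals, which generate new disturbances in turn. This loop is described by the map
\begin{equation}\label{eq:g}
g_\sigma(\ell)_j=\max_{i:\,\Delta_{ij}>0}f_\sigma(e_i,\ell),\qquad j=1,\dots,p,
\end{equation}
with $\max\emptyset=-\infty$.

\begin{definition}
The \emph{index} of system \eqref{eq:sys} is $\displaystyle\chi=\inf_{\ell\in\RR^p}\max_j\big(g_1(\ell)_j-\ell_j\big)$.
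\end{definition}
The index depends only on $A$, $B$ and the positions of the uncertain entries. By Proposition~\ref{prop:basic}(iii), either $\chi=-\infty$, or $\chi$ is rational and the infimum is attained.

When $\chi\le0$, a second quantity is needed. Given $\eta>0$, let $\sigma_a=1+a\eta$ and $\ell^{-1}=\one$. For $a=0,1,\dots$, let $\ell^a$ be the least vector $\ell$ such that
\begin{equation}\label{eq:recursion}
\ell\ge\max\big\{\sigma_a\one,\ \ell^{a-1},\ g_{\sigma_a}(\ell)\big\}.
\end{equation}
Stop at the first $N\ge1$ for which $\ell^N=\sigma_N\one$, and define
\begin{equation}\label{eq:w}
w_\eta(b)=\max_{0\le a\le N}f_{\sigma_a}(b,\ell^a).
\end{equation}

This procedure is well defined. Since $\chi\le0$, there is $\bar\ell\ge\one$ with $g_1(\bar\ell)\le\bar\ell$. By induction, $\bar\ell+a\eta\one$ solves \eqref{eq:recursion}. Hence the iteration $\ell\mapsto\max\{\ell,g_{\sigma_a}(\ell)\}$, started from $\max\{\sigma_a\one,\ell^{a-1}\}$, increases to the least solution, which satisfies \eqref{eq:recursion} with equality. Let $L=\max_k\bar\ell_k$. For $a\ge1$, Proposition~\ref{prop:basic}(iii) gives $g_{\sigma_a}(\ell^a)\le(L-1)\one$. Therefore $\ell^a\le\max\{\sigma_a,L\}\one$, and the procedure stops. Note also that $w_\eta(b)\ge\varphi_0(b,\one)\ge1$.

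\subsection{Multi-Scale Tube Feedback}\label{subsec:law}
The control law splits $z$ into levels. Higher levels contain faster transients, which have a larger peak for the same integral and therefore carry a higher price.

\begin{definition}\label{def:ladder}
A \emph{ladder with slack $\theta\in\RR$} consists of numbers $1=\sigma_0<\dots<\sigma_N$, with $N\ge1$, and vectors $\ell^0\le\dots\le\ell^N$ such that:
\begin{enumerate}
\item[(L1)] $g_{\sigma_a}(\ell^a)\le\ell^a+\theta\one$ for $0\le a\le N$;
\item[(L2)] $\ell^a\ge\sigma_{a+1}\one$ for $0\le a<N$;
\item[(L3)] the state basis is dominant at $(\ell^N,\sigma)$ for all $\sigma\ge\sigma_N$.
\end{enumerate}
The \emph{height} of $b\ne0$ in the ladder is $W(b)=\max_af_{\sigma_a}(b,\ell^a)$.
\end{definition}

Fix a ladder and a rate $\alpha\ge\alpha_0$. For each $b\ne0$ and each level $a'$, Appendix~\ref{app:law} constructs signals $\psi^{a,a'}_b$, $0\le a\le a'$, whose sum over $a$ is a nominal trajectory from $b$. It also constructs bounded $p\times n$ kernels $\Psi^{a,a'}$ such that column $i$ of $\sum_{a\le a'}\Psi^{a,a'}$ is a nominal trajectory from $e_i$. The input rows of these kernels vanish on an interval $[0,h)$. For $x_0=\sum_l\xi_lb_l$, the control law is the input part of $z=\sum_az^a$, where
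\begin{equation}\label{eq:law}
z^a=\sum_l\xi_l\,\psi^{a,N}_{b_l}+\sum_{a'\ge a}\Psi^{a,a'}*\big(Dz^{a'}\big),\qquad a=0,\dots,N.
\end{equation}
This linear Volterra system has a unique locally bounded solution. Summing over $a$ shows that $z$ satisfies \eqref{eq:sys} with $x(0)=x_0$.

The input on $[kh,(k+1)h)$ depends only on the values of $D$ before time $kh$. These values are not measured, but $Dz=\dot x-Sz$ is known. The controller therefore runs \eqref{eq:law} with
$$\tilde D_{ij}=\Delta_{ij}\,\sign(z_j)\,\frac{(Dz)_i}{(\Delta|z|)_i}\qquad(0/0=0)$$
in place of $D$. Since $|\tilde D|\le\eps\Delta$ and $\tilde Dz=Dz$, the matrix $\tilde D$ is admissible and produces the same trajectory. Thus \eqref{eq:law} defines a controller in the sense of Section~\ref{sec:PF}.

\begin{proposition}\label{prop:law}
There is $\eps_0>0$, depending only on $A$, $B$ and $\Delta$, with the following property. For every ladder with slack $\theta$ and every finite family of nonzero vectors $b_l$, there is $C$ such that the law \eqref{eq:law} guarantees
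$$\|z(t)\|\le Ce^{-\alpha t}\sum_l|\xi_l|\,\alpha^{W(b_l)},\qquad t\ge0,$$
whenever $\alpha\ge\alpha_0$ and $\eps\alpha^\theta\le\eps_0$. The constant $C$ does not depend on $\alpha$, $\eps$, $\xi$ or $D$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:law}.

\begin{remark}
With a single level, \eqref{eq:law} is a disturbance feedback policy \cite{goulart,chen}. Its error is bounded by a convolution with $\Delta|z|$, as in \cite{source}, and the loop is closed by an $L^1$ small-gain argument \cite{khammash}. The additional levels are used to reach the optimal exponent under amplitude constraints.
\end{remark}

Every $\ell$ with $g_1(\ell)\le\ell+\theta\one$ yields a \emph{constant ladder} with slack $\theta$. Choose $\sigma_1>1$ so that (L3) holds, add a multiple of $\one$ to $\ell$ so that $\ell\ge\sigma_1\one$, and take $\ell^0=\ell^1=\ell$. Apply Proposition~\ref{prop:law} with $b_l=e_l$. Since $\alpha_0\ge2$, there is $d>0$ such that
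\begin{equation}\label{eq:stage}
\|x_0\|\le\alpha^{-d}\quad\Longrightarrow\quad\|z(t)\|\le\rho_0e^{-\alpha t},
\end{equation}
provided that $\alpha\ge\alpha_0$ and $\eps\alpha^\theta\le\eps_0$. Algorithm~\ref{alg} applies this estimate with increasing rates.

\begin{algorithm}[h]
\caption{Scheduled tube feedback}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} a constant ladder with slack $\theta$, and $\alpha\ge\alpha_0$ with $\eps\alpha^\theta\le\eps_0$ and $\|x_0\|\le\alpha^{-d}$
\While{$\eps(2\alpha)^\theta\le\eps_0$}
\State Restart \eqref{eq:law} from the current state with rate $\alpha$, and run it for a time $d\log(2\alpha)/\alpha$
\State $\alpha\gets2\alpha$
\EndWhile
\State Restart \eqref{eq:law} with rate $\alpha$, and run it indefinitely
\end{algorithmic}
\end{algorithm}

By \eqref{eq:stage}, every stage starts with $\|x\|\le\alpha^{-d}$ and respects the constraints. The stages in the loop last at most $6d\log\alpha/\alpha$ in total, where $\alpha$ is the initial rate. If $\theta\le0$, there are infinitely many stages, and the state is zero at their accumulation time. Hence
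\begin{equation}\label{eq:finish}
T_\eps(x_0)\le\frac{6d\log\alpha}{\alpha}\qquad\text{if }\ \theta\le0,\quad\alpha\ge\alpha_0,\quad\eps\alpha^\theta\le\eps_0,\quad\|x_0\|\le\alpha^{-d}.
\end{equation}

\subsection{Sharp Bounds on the Minimum Time}
The next two results show that no controller improves on the orders achieved by this construction.

\begin{theorem}\label{thm:log}
Let $\chi>0$.
\begin{enumerate}
\item[(i)] For every $\eps>0$, there is a proper subspace $\mathcal N_\eps\subset\RR^n$ such that every $x_0\notin\mathcal N_\eps$ satisfies
$$T_\eps(x_0)=\infty,\qquad\liminf_{r\to0}\frac{T_\eps(x_0,r)}{\log(1/r)}>0.$$
\item[(ii)] There are $c,C,\bar\eps,\bar\rho>0$ such that, for $0<\eps\le\bar\eps$, $\|x_0\|\le\bar\rho$ and $x_0\notin\mathcal N_\eps$,
$$c\,\eps^{1/\chi}\le\liminf_{r\to0}\frac{T_\eps(x_0,r)}{\log(1/r)}\le\limsup_{r\to0}\frac{T_\eps(x_0,r)}{\log(1/r)}\le C\,\eps^{1/\chi}.$$
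\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:log}.

\begin{theorem}\label{thm:power}
Let $\chi\le0$. For every $b\ne0$, the limit $w(b)=\lim_{\eta\to0}w_\eta(b)$ exists and satisfies $w_\eta(b)\le w(b)\le w_\eta(b)+\eta$. Let $\bar w=\max_iw(e_i)$.
\begin{enumerate}
\item[(i)] For every fixed $\eps\in(0,\eps_0]$ and $b\ne0$, as $\rho\to0^+$,
$$T_\eps(\rho b)=\rho^{1/w(b)+o(1)},\qquad\sup_{\|x_0\|\le\rho}T_\eps(x_0)=\rho^{1/\bar w+o(1)}.$$
\item[(ii)] If $T_0((1+\vartheta)x_0)<\infty$ for some $\vartheta>0$, then, as $\eps\to0$,
$$T_0(x_0)\le T_\eps(x_0)\le T_0(x_0)+\eps^{1/\bar w-o(1)}.$$
\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:power}.

\begin{remark}
The index also settles the case of large uncertainty. If $\chi<0$, then \eqref{eq:finish} with $\theta<0$ shows that, for every $\eps$, the time $T_\eps$ is finite near the origin. If $\chi=0$, the conclusion of Theorem~\ref{thm:log}(i) holds for all sufficiently large $\eps$ (see Appendix~\ref{app:log}).
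\end{remark}

\begin{remark}
The lower bounds use the freedom of the entries of $D$ to vary in time and independently of each other. Only the upper bounds carry over to constant or correlated parameters. For constant parameters, nonlinear dynamic feedback can do much more \cite{shakouri}. The upper bounds require exact state measurements and, for exact arrival, a sampling period that tends to zero. No attempt is made to optimize the constants.
\end{remark}

\subsection{Computational aspects}
By Proposition~\ref{prop:basic}(iii), $\chi$ is the infimum of a piecewise affine function. For rational $\eta$, each $\ell^a$ is the least point of a finite union of rational polyhedra. Once the degree patterns of the solutions of \eqref{eq:bezout} are listed, both $\chi$ and $w_\eta(b)$ are therefore obtained from finitely many linear programs. Their number may be exponential in $p$.

For decoupled chains of integrators, a single linear program gives $\chi$. Relabel the signals consecutively along each chain, with the input last, so that every nominal state equation reads $\dot z_i=z_{i+1}$.

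\begin{proposition}\label{prop:chains}
For decoupled chains of integrators, $\chi$ is the infimum of $\theta$ over $\theta\in\RR$, $\ell\in\RR^p$ and $\sigma_i\ge1$, subject to
$$\ell_k+(k-i-1)\sigma_i\le\ell_j+\theta\qquad\text{whenever }\Delta_{ij}>0\text{ and $k$ is in the chain of $i$}.$$
\end{proposition}
\emph{Proof.} In a solution of $My=e_i$, the other chains can be set to zero. On the chain of $i$, one has $y_k=s^{k-i-1}v$ for $k\le i$ and $y_k=s^{k-i-1}(v-1)$ for $k>i$, where $v$ is any rational function. Let $\varphi_-(\sigma)$ and $\varphi_+(\sigma)$ be the maxima of $\ell_k+(k-i-1)\sigma$ over $k\le i$ and over $k>i$ in this chain.

One of $v$ and $v-1$ has nonnegative degree, so $v=0$ or $v=1$ is optimal and $\varphi=\min\{\varphi_-,\varphi_+\}$. A polynomial solution requires $v$ to be a polynomial with $v(0)=0$, so $\varphi_0=\varphi_+(1)$. Since $\varphi_+$ is nondecreasing and $\varphi_-$ decreases to $-\infty$, it follows that $f_1(e_i,\ell)=\min_{\sigma\ge1}\max\{\varphi_-(\sigma),\varphi_+(\sigma)\}$.\qed

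\section{Examples}\label{sec:examples}

\emph{Matched uncertainty.} Suppose that $e_i\in\operatorname{im}B$ for every uncertain row $i$. Then $My=e_i$ has a constant solution, so $\chi\le0$ and $\ell^a=\sigma_a\one$. Hence $w(b)=\varphi_0(b,\one)$, which is the least $k$ such that $b\in\operatorname{im}[B\ AB\ \cdots\ A^{k-1}B]$. This applies to the continuous-time version of the rendezvous model in \cite{source}, where only the velocity equations are uncertain. For sufficiently small uncertainty, exact rendezvous is possible from nearby states, and $\bar w=2$ as in the nominal case. Here the target must lie in the interior of the constraint set.

\emph{One chain of integrators.} Let $\dot x_i=x_{i+1}$, with $x_{n+1}=u$, and let $k^*$ be the maximum of $j-i-1$ over the uncertain entries. In Proposition~\ref{prop:chains}, the choice $\ell_k=-k$, $\sigma_i=1$ gives $\chi\le k^*$. If $k^*\ge0$, the constraints with $k=j$ give $\chi\ge k^*$. Thus exact arrival from a neighborhood of the origin survives small uncertainty if and only if all uncertain entries satisfy $j\le i+1$. Otherwise, the time to reach accuracy $r$ is of order $\eps^{1/k^*}\log(1/r)$.

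\emph{A noninteger exponent.} Consider
$$\dot x_1=u_1+\delta_1(t)u_2,\qquad\dot x_2=x_3+\delta_2(t)x_1,\qquad\dot x_3=x_4,\qquad\dot x_4=u_2,$$
with $|\delta_1|,|\delta_2|\le\eps$. By the proof of Proposition~\ref{prop:chains},
$$\varphi_0(e_1,\ell)=\ell_{u_1},\qquad\varphi(e_1,\ell,\sigma)=\min\{\ell_{u_1},\,\ell_{x_1}-\sigma\},$$
$$\varphi_0(e_2,\ell)=\max\{\ell_{x_3},\,\ell_{x_4}+1,\,\ell_{u_2}+2\},\qquad\varphi(e_2,\ell,\sigma)\le\ell_{x_2}-\sigma.$$
The least solution of \eqref{eq:recursion} has $\ell^a_{x_1}=\max\{3,\sigma_a\}$ and all other entries equal to $\sigma_a$. In particular $\chi\le0$, and
$$w(e_1)=\max_{\sigma\ge1}\min\{\sigma,3-\sigma\}=\tfrac32.$$
The nominal minimum time from $\rho e_1$ is of order $\rho$, whereas $T_\eps(\rho e_1)=\rho^{2/3+o(1)}$ for every small $\eps>0$. Intuitively, while $x_1$ is being removed, $x_2$ can drift by about $\eps\rho^2$, and a triple integrator must then correct this drift.

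\section{Conclusions}\label{sec:conclusions}
The local order of the robust minimum time has been determined for continuous-time linear systems with a controllable nominal model and small time-varying interval uncertainty. When the index is positive, no refinement of the tube or of the sampling period can remove the residual error from generic initial states. Otherwise the origin is reached exactly, with a computable exponent that may differ from the nominal one. It remains open whether $w(b)$ is always rational, and whether the $o(1)$ terms in Theorem~\ref{thm:power}(i) can be replaced by constant factors.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:law}}\label{app:law}
The proof uses the following fact \cite[Ch.~4]{zdg}: the impulse response of a stable, strictly proper rational function of McMillan degree $k$ has $L^1$ norm at most $2k$ times the $H^\infty$ norm of the function.

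\emph{Filters.} Let $\Pi$ be the product of the minors of all bases, normalized to be monic, and let $\bar n=\deg\Pi\ge n$. For $\omega\ge\alpha$, define
$$H_\omega(s)=\frac{\Pi(s)}{(s+2\omega)^{\bar n}},\qquad L_\omega=(1-H_\omega)^n,\qquad L_\infty=1.$$
Consider the half-plane $\re s\ge-\alpha$ and write $\bs=\max\{|s|,\alpha\}$. There, $|s+2\omega|\ge\max\{\bs,\omega\}$ and
$$|(s+2\omega)^{\bar n}-\Pi(s)|\le C\omega\max\{\bs,\omega\}^{\bar n-1}.$$
Let $y$ be a nonzero entry of a basic solution, and let $\kappa\in[-n,n-1]$ be its degree. Then $\Pi y$ is a polynomial of degree $\bar n+\kappa$. Since $1-L_\omega=H_\omega\sum_{k<n}(1-H_\omega)^k$, one obtains
\begin{equation}\label{eq:filters}
|L_\omega|\le C\min\{1,\omega/\bs\}^n,\qquad|(1-L_\omega)y|\le C\bs^\kappa\min\{1,\bs/\omega\}^n.
\end{equation}

Three kinds of pieces $\hat\psi$ will be used, each with a size $Y$ and a bandwidth $\Omega$:
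\begin{itemize}
\item $\hat\psi=(L_{\omega'}-L_\omega)y$, with $\alpha\le\omega<\omega'<\infty$, $Y=\max\{\omega^\kappa,\omega'^\kappa\}$ and $\Omega=\omega'$;
\item $\hat\psi=(1-L_\omega)y$, with $\kappa\le-1$, $Y=\omega^\kappa$ and $\Omega=\omega$;
\item $\hat\psi=L_\alpha y$, where now $y$ is a polynomial of degree $\kappa<n$, with $Y=\alpha^\kappa$ and $\Omega=\alpha$.
\end{itemize}
In each case, \eqref{eq:filters} gives $|\hat\psi|\le CY$ and $\bs|\hat\psi|\le C\Omega Y$ on the half-plane. For the first kind, use the second bound in \eqref{eq:filters} when $\bs\le\omega'$. When $\bs>\omega'$, use the first bound together with $|y|\le C\bs^\kappa$.

Each piece is strictly proper, has McMillan degree at most $2n\bar n$, and has only real poles, not larger than $-2\alpha$. Let $\psi$ be its impulse response. Apply the quoted fact to $e^{\alpha t}\psi(t)$ and to its derivative on $(0,\infty)$. The transform of that derivative is $s\hat\psi(s-\alpha)$ minus its value at infinity. Since $e^{\alpha t}\psi(t)\to0$, this yields
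\begin{equation}\label{eq:piece}
\|e^{\alpha t}\psi\|_{L^1}\le CY,\qquad\|e^{\alpha t}\psi\|_{L^\infty}\le C\Omega Y.
\end{equation}

\emph{Responses.} Fix $b$ and a level $a'$. Assign the interval $[\sigma_a,\sigma_{a+1}]$ to level $a$ for $a<a'$, and $[\sigma_{a'},\infty)$ to level $a'$. Split the interval of level $a$ into at most $n+1$ parts $[\sigma,\sigma']$, on each of which one basis $I$ is dominant for $\ell^a$. To such a part associate the vector $(L_{\alpha^{\sigma'}}-L_{\alpha^\sigma})y^I$. The unbounded part uses the state basis. If $a'=N$, it is the only part of level $N$, by (L3). Finally, add $L_\alpha y$ to level $0$, where $y$ is a polynomial solution attaining $\varphi_0(b,\ell^0)$.

Let $\psi_b^{a,a'}$ be the inverse transform of the sum of the vectors of level $a$. The scalar filters telescope to $1$. The sum over all levels is therefore a strictly proper solution of \eqref{eq:bezout}, that is, the transform of a nominal trajectory from $b$.

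Define $\|\psi\|_{a,q}=\sum_k\alpha^{\ell^a_k}\|e^{\alpha t}\psi_k\|_{L^q}$ and $\beta_a=\alpha^{\sigma_{\min\{a+1,N\}}}$. Proposition~\ref{prop:basic}(i) and \eqref{eq:piece} give
\begin{equation}\label{eq:responses}
\|\psi_b^{a,a'}\|_{a,1}\le C_b\,\alpha^{f_{\sigma_a}(b,\ell^a)},\qquad
\|\psi_b^{a,a'}\|_{a,\infty}\le C_b\,\beta_a\,\alpha^{f_{\sigma_a}(b,\ell^a)},
\end{equation}
where the second bound holds if $a<a'$ or $a'=N$. Only the basic solutions and one polynomial solution for each degree pattern are needed. Hence $C_b$ depends only on $A$, $B$ and $b$, and not on the ladder.

For $t\ge h$, set $\Psi^{a,a'}(t)=[\psi^{a,a'}_{e_1}\ \cdots\ \psi^{a,a'}_{e_n}](t-h)\,e^{Ah}$. On $[0,h)$, let $\Psi^{a,a'}=0$ for $a<a'$, and let $\Psi^{a',a'}$ have state rows $e^{At}$ and zero input rows. These kernels have the properties stated in Section~\ref{subsec:law}. For $h$ small enough, their columns satisfy \eqref{eq:responses} with $2C_{e_i}$ in place of $C_b$.

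\emph{Closed loop.} If $\Delta_{ij}>0$ and $a\le a'$, then (L1) gives $f_{\sigma_a}(e_i,\ell^a)\le\ell_j^a+\theta\le\ell_j^{a'}+\theta$. By Young's inequality, on every finite time interval,
\begin{align*}
\|\Psi^{a,a'}*(Dz^{a'})\|_{a,q}&\le C_1\eps\alpha^\theta\|z^{a'}\|_{a',q},&&q\in\{1,\infty\},\\
\|\Psi^{a,a'}*(Dz^{a'})\|_{a,\infty}&\le C_1\eps\alpha^\theta\beta_a\|z^{a'}\|_{a',1},&&a<a',
\end{align*}
where $C_1$ depends only on $A$, $B$ and $\Delta$. Set $\eps_0=1/(2C_1)$ and $\Xi=\sum_lC_{b_l}|\xi_l|\alpha^{W(b_l)}$. In \eqref{eq:law}, the term $a'=a$ can be absorbed in the left-hand side, which gives
$$\max\big\{\|z^a\|_{a,1},\ \|z^a\|_{a,\infty}/\beta_a\big\}\le2\Xi+\sum_{a'>a}\|z^{a'}\|_{a',1}.$$
By downward induction on $a$, the right-hand side is at most $2^{N-a+1}\Xi$. By (L2) and $\ell^N\ge\ell^{N-1}$, one has $\alpha^{\ell_k^a}\ge\beta_a$ for all $k$ and $a$. Therefore $\|z^a(t)\|\le2^{N-a+1}\Xi e^{-\alpha t}$, and the claim follows by summing over $a$.\qed

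\subsection{Auxiliary lemmas}
For $\lambda\in\RR^p$ with positive entries and $\gamma\in\RR$, let
$$J(b;\lambda,\gamma)=\inf\int_0^\infty e^{\gamma t}\lambda^\top|z(t)|\,dt,$$
where the infimum is over the nominal trajectories from $b$. It is finite by controllability, it is a seminorm in $b$, and it is nondecreasing and homogeneous in $\lambda$. Given $\alpha$, write $\gamma(1)=\alpha$ and $\gamma(\sigma)=-\alpha^\sigma$ for $\sigma>1$.

\begin{lemma}\label{lem:cost}
For every $b\ne0$, there is $c_b>0$ such that, for all $\alpha\ge\alpha_0$, $\ell\in\RR^p$ and $\sigma\ge1$,
$$J(b;\alpha^\ell,\gamma(\sigma))\ge c_b\,\alpha^{f_\sigma(b,\ell)}.$$
\end{lemma}
\emph{Proof.} Let $\lambda=\alpha^\ell$ and consider a trajectory with finite cost $J'$. For $\re s\ge-\gamma(\sigma)$, its transform satisfies $M\hat z=b$ and $\lambda_k|\hat z_k|\le J'$.

Let $\sigma'\ge\sigma$ and $\omega=\alpha^{\sigma'}$, and let $I$ be dominant at $(\ell,\sigma')$. By \eqref{eq:cramer},
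\begin{equation}\label{eq:Gbound}
\lambda_k|G_{kl}(s)|\le C\lambda_l\qquad\text{for }\omega/2\le|s|\le2\omega.
\end{equation}
Since $y_k^I=\sum_lG_{kl}\hat z_l$, it follows that $\lambda_k|y_k^I|\le CJ'$ on $[\omega,2\omega]$. The maximum modulus of a fixed polynomial of degree $\kappa$ on this interval is at least $c\,\omega^\kappa$. Applying this to $\mu_Iy^I_k$ gives $\alpha^{\varphi(b,\ell,\sigma')}\le CJ'$.

It remains to treat $\varphi_0$ when $\sigma=1$. In this case $\hat z$ is analytic for $|s|<\alpha$. Let $I$ be dominant at $(\ell,1)$. For $l\notin I$, let $y_l$ be the polynomial of degree less than $\deg\mu_I$ that interpolates $\hat z_l$ at the zeros of $\mu_I$, counted with multiplicity. Hermite's formula
$$y_l(s)=\frac1{2\pi\mathrm i}\oint_{|v|=\alpha/2}\frac{\mu_I(v)-\mu_I(s)}{(v-s)\mu_I(v)}\,\hat z_l(v)\,dv$$
shows that $\lambda_l|y_l|\le CJ'$ on $|s|=\alpha/2$. For $k\in I$, set
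$$y_k=y_k^I-\sum_{l\notin I}G_{kl}y_l=\hat z_k+\sum_{l\notin I}G_{kl}(\hat z_l-y_l).$$
The first expression shows that $My=b$ and that $y_k$ is rational, of degree less than $n$, with possible poles only at the zeros of $\mu_I$. The second shows that it has no poles there and, by \eqref{eq:Gbound}, that $\lambda_k|y_k|\le CJ'$ on $|s|=\alpha/2$. Thus $y$ is a polynomial solution. By Cauchy's estimate, the coefficient $y_{k,\kappa}$ of $s^\kappa$ in $y_k$ satisfies $\alpha^{\ell_k+\kappa}|y_{k,\kappa}|\le CJ'$ for all $k$ and $\kappa$.

Let $\Theta=\{(k,\kappa):0\le\kappa<n,\ \ell_k+\kappa\ge\varphi_0(b,\ell)\}$. By the definition of $\varphi_0$, no polynomial solution of degree less than $n$ has all its coefficients in $\Theta$ equal to zero. The projection of the solution set onto these coefficients is therefore an affine subspace at a positive distance from the origin. There are finitely many possible sets $\Theta$. Hence $|y_{k,\kappa}|\ge c$ for some $(k,\kappa)\in\Theta$, with $c$ depending only on $A$, $B$ and $b$. This gives $\alpha^{\varphi_0(b,\ell)}\le CJ'$.\qed

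\medskip
For a finite symmetric set $Q\subset\RR^n$, let $P(x)=\max_{q\in Q}q^\top x$ be the associated seminorm. A maximizing $q$ is called \emph{active at $x$}. The next lemma is the main step of the lower bounds.

\begin{lemma}\label{lem:cert}
Let $\lambda^\nu\in\RR^p$ have positive entries and let $|\gamma_\nu|\ge\alpha_0$, for $\nu=1,\dots,\bar\nu$. Write $J_\nu(x)=J(x;\lambda^\nu,\gamma_\nu)$. There are finite symmetric sets $Q_\nu$, with seminorms $P_\nu$, such that:
\begin{enumerate}
\item[(a)] $q^\top Sz\ge-\gamma_\nu P_\nu(x)-(\lambda^\nu)^\top|z|$ for every $z=(x,u)$ and every $q\in Q_\nu$ active at $x$;
\item[(b)] $c_*J_\nu\le P_\nu\le J_\nu$;
\item[(c)] $|q_i^1+\dots+q_i^k|\ge c_*\max_{\nu\le k}J_\nu(e_i)$ for all $i\le n$, $k\le\bar\nu$ and $q^\nu\in Q_\nu$.
\end{enumerate}
The constant $c_*>0$ depends only on $n$, $m$ and $\bar\nu$.
\end{lemma}
\emph{Proof.} The index $\nu$ is omitted until the last step. Let $A_\gamma=A+\gamma I$ and $\Lambda=\diag(\lambda)=\diag(\Lambda_x,\Lambda_u)$. Let $X\succ0$ be the stabilizing solution of
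$$A_\gamma^\top X+XA_\gamma-XB\Lambda_u^{-2}B^\top X+\Lambda_x^2=0.$$
Set $K=-\Lambda_u^{-2}B^\top X$, $F=A_\gamma+BK$ and $E=\Lambda\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$. The Riccati equation gives, for all $z=(x,u)$,
\begin{equation}\label{eq:riccati}
X(A_\gamma x+Bu)=-F^\top Xx-E^\top\Lambda z,\qquad XF+F^\top X+E^\top E=0.
\end{equation}

\emph{The eigenvalues of $F$ lie in a fixed sector.} Let $Fx=sx$ with $x\ne0$, and let $z=(x,Kx)$. Then $M(s-\gamma)z=0$ and $\Lambda^2z=M(-s-\gamma)^\top Xx$. Thus $M(s-\gamma)\Lambda^{-2}M(-s-\gamma)^\top$ is singular, and the Cauchy--Binet formula yields
\begin{equation}\label{eq:binet}
\sum_I\Big(\prod_{k\in I}\lambda_k^{-2}\Big)\mu_I(s-\gamma)\,\mu_I(-s-\gamma)=0.
\end{equation}
Write $s=s'+\mathrm is''$ and suppose that $|s''|\ge8n|s'|$. Since $\mu_I$ is real, each term of \eqref{eq:binet} is a positive multiple of the product of
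$$(v-s')(\bar v+s')=|v|^2(1-s'/v)(1+s'/\bar v),\qquad v=\gamma+s_0-\mathrm is'',$$
over the zeros $s_0$ of $\mu_I$. As $|s_0|\le|\gamma|/2$, one has $|v|\ge|\gamma-\mathrm is''|/2$. Hence $v\ne0$ and $|s'/v|\le1/(4n)$. The argument of each term is then at most $2n\arcsin(1/(4n))\le\pi/4$ in modulus. All terms have positive real part, which contradicts \eqref{eq:binet}. Therefore $|\operatorname{Im}s|<8n|\re s|$.

\emph{Triangular coordinates.} A Schur decomposition of $X^{1/2}FX^{-1/2}$ provides a complex matrix $U$ such that $U^*XU=I$ and $V=U^{-1}FU$ is upper triangular. Let $V_{ll}=-s_l$ and $a_l=\re s_l>0$, and let $E_l$ be column $l$ of $EU$. The second identity in \eqref{eq:riccati} gives $\|E_l\|_2^2=2a_l$ and $V_{kl}=-E_k^*E_l$ for $k<l$.

Define the linear functionals $\zeta_l(x)=(U^{-1}x)_l/\|E_l\|_2$. Multiplying the first identity in \eqref{eq:riccati} by $U^*$, and using $U^*X=U^{-1}$ and $U^{-1}F=VU^{-1}$, one obtains
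\begin{align}
|\zeta_l(A_\gamma x+Bu)-\bar s_l\zeta_l(x)|&\le2\sum_{k<l}a_k|\zeta_k(x)|+\lambda^\top|z|,\label{eq:backward}\\
|\zeta_l(Fx)+s_l\zeta_l(x)|&\le2\sum_{k>l}a_k|\zeta_k(x)|.\label{eq:forward}
\end{align}
By \eqref{eq:forward}, the integrals $Z_l=\int_0^\infty a_l|\zeta_l(e^{Ft}x)|\,dt$ satisfy $Z_l\le|\zeta_l(x)|+2\sum_{k>l}Z_k$. Hence $\sum_lZ_l\le3^{n-1}\sum_l|\zeta_l(x)|$. Moreover $\|Ex\|_2\le2\sum_la_l|\zeta_l(x)|$. Evaluating the cost of the feedback $u=Kx$ therefore gives
\begin{equation}\label{eq:Jupper}
J(x)\le\int_0^\infty\|Ee^{Ft}x\|\,dt\le2\sqrt p\,3^{n-1}\sum_l|\zeta_l(x)|.
\end{equation}

\emph{Properties (a) and (b).} Take complex numbers $\tau_l$ with $10^{-l}\le|\tau_l|\le2\cdot10^{-l}$. Let $Q$ consist of the vectors $q$ defined by
$$q^\top x=\sum_l\re\big(\omega_l\tau_l\zeta_l(x)\big),$$
where each $\omega_l$ ranges over the roots of unity of order dividing $64n$. If $q$ is active at $x$, each $\omega_l\tau_l\zeta_l(x)$ is zero or has argument at most $\pi/(64n)$ in modulus. The sector bound gives
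$$\re\big(\omega_l\tau_l\bar s_l\zeta_l(x)\big)\ge a_l|\tau_l\zeta_l(x)|\Big(\cos\frac\pi{64n}-8n\sin\frac\pi{64n}\Big)\ge\frac12a_l|\tau_l\zeta_l(x)|.$$
By \eqref{eq:backward},
$$q^\top(A_\gamma x+Bu)\ge\sum_ka_k|\zeta_k(x)|\Big(\frac{|\tau_k|}2-2\sum_{l>k}|\tau_l|\Big)-\lambda^\top|z|\sum_l|\tau_l|.$$
Each bracket is at least $(\frac12-\frac49)10^{-k}>0$, and $\sum_l|\tau_l|\le1$. This proves (a).

Clearly $P(x)\ge\frac12 10^{-n}\sum_l|\zeta_l(x)|$, so \eqref{eq:Jupper} gives the lower bound in (b). Along a nominal trajectory, (a) implies $\frac{d}{dt}\big(e^{\gamma t}P(x)\big)\ge-e^{\gamma t}\lambda^\top|z|$ almost everywhere. If the cost is finite, then $\liminf_{t\to\infty}e^{\gamma t}P(x(t))=0$. Integration gives $P\le J$.

\emph{Property (c).} Choose the numbers $\tau_l^\nu$ independently and uniformly in the discs with center $\frac32 10^{-l}$ and radius $\frac12 10^{-l}$. Fix $i$, $k$ and the roots of unity that define $q^1,\dots,q^k$. Let $Z>0$ be the largest of the numbers $|\zeta_l^\nu(e_i)|$ with $\nu\le k$, and condition on all coefficients except one that multiplies a term of this size. The conditional density of $q_i^1+\dots+q_i^k$ is at most $4\cdot10^n/(\pi Z)$. Hence
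$$\Pr\big(|q_i^1+\dots+q_i^k|\le t\,10^{-n}Z\big)<3t.$$
There are at most $n\bar\nu(64n)^{n\bar\nu}$ such events. If $1/t$ is three times this number, some choice of the coefficients avoids all of them. Property (c) then follows from \eqref{eq:Jupper}.\qed

\medskip
The last lemma turns a pointwise inequality into a choice of the uncertainty. It is a version of the stepwise extremal strategies of Krasovskii and Subbotin \cite{krasovskii}.

\begin{lemma}\label{lem:adv}
Let $Q$ be finite and symmetric, with seminorm $P$, and let $\Gamma:\RR^p\to\RR$ be Lipschitz. Suppose that
$$q^\top Sz+\eps|q|^\top\Delta|z|\ge\Gamma(z)$$
for every $z=(x,u)$ and every $q$ active at $x$. Then, for every controller and all $T,\delta>0$, there is an admissible $D$ such that
$$P(x(t))\ge P(x(t'))+\int_{t'}^t\Gamma(z(v))\,dv-\delta,\qquad0\le t'\le t\le T.$$
\end{lemma}
\emph{Proof.} Fix a step $h>0$. On $[kh,(k+1)h)$, let $q(t)$ be a fixed vector active at $x(kh)$, and take
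$$D(t)=\eps\diag(\sign q(t))\,\Delta\,\diag(\sign z(t)).$$
The resulting equation $\dot x=Sz+\eps\diag(\sign q)\Delta|z|$ is Lipschitz in $x$. It can be solved successively on the intervals determined by this grid and by the sampling instants of the controller. This defines a measurable function $D$ that reproduces the same closed-loop trajectory.

The inputs are bounded, so $x$ is Lipschitz on $[0,T]$, uniformly in $h$. Applying the hypothesis at $(x(kh),u(t))$ gives $q(t)^\top\dot x(t)\ge\Gamma(z(t))-Ch$. Moreover, $q(t)^\top x(t)$ differs from $P(x(t))$ by at most $Ch$, and its jumps at the grid points are nonnegative. The claim follows by integrating and taking $h$ small.\qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

\emph{Upper bound.} Run Algorithm~\ref{alg} with slack $\theta=\chi$ and initial rate $\alpha_0$. This is allowed if $\|x_0\|\le\bar\rho=\alpha_0^{-d}$ and $\eps\alpha_0^\chi\le\eps_0$. The loop ends with a rate $\alpha>\frac12(\eps_0/\eps)^{1/\chi}$. By \eqref{eq:stage}, the upper limit in (ii) is at most $1/\alpha$.

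\emph{Lower bound.} The argument only requires $\chi\ge0$. Fix $\alpha\ge\alpha_0$ and define $\Phi(\alpha^\ell)=\alpha^{g_1(\ell)}$, with $\alpha^{-\infty}=0$. The map $\Phi$ is continuous and nondecreasing on the positive orthant. For $\eta>0$, the map
$$\lambda\mapsto\frac{\Phi(\lambda)+\eta\one}{\|\Phi(\lambda)+\eta\one\|}$$
sends the set $\{\lambda>0:\|\lambda\|=1\}$ into a compact convex subset of itself, because $\Phi(\lambda)\le\Phi(\one)$. By Brouwer's theorem, there are $\lambda>0$ and $\beta>0$ with $\|\lambda\|=1$ and $\Phi(\lambda)+\eta\one=\beta\lambda$. This regularization is standard in nonlinear Perron--Frobenius theory \cite{lemmens}. Since $\Phi(\lambda)\le\beta\lambda$, the definition of $\chi$ gives $\beta\ge\alpha^\chi$.

Apply Lemma~\ref{lem:cert} with $\bar\nu=1$, this $\lambda$, and $\gamma=\alpha$, and let $P_\eta$ be the resulting seminorm. By property (c) and Lemma~\ref{lem:cost}, every $q\in Q$ satisfies $\Delta^\top|q|\ge c_1\Phi(\lambda)$, where $c_1$ depends only on $A$, $B$ and $\Delta$. Suppose that
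\begin{equation}\label{eq:alphachoice}
c_1\eps\alpha^\chi\ge1.
\end{equation}
Then
\begin{equation}\label{eq:dominate}
\eps\Delta^\top|q|\ge\lambda-c_1\eps\eta\one.
\end{equation}
By property (a), Lemma~\ref{lem:adv} applies with $\Gamma(z)=-\alpha P_\eta(x)-c_1\eps\eta\|z\|$.

Property (b) gives $P_\eta(x)\le J(x;\one,\alpha)\le C\|x\|$, uniformly in $\eta$. By \eqref{eq:dominate}, the vectors $q$ stay away from zero as $\eta\to0$. Along a subsequence, $P_\eta$ therefore converges to a nonzero seminorm $P_*$. Let $\mathcal N_\eps$ be its kernel.

Consider a controller that guarantees accuracy $r$ within time $T$. On $[0,T]$ one has $\|z\|\le C'$, with $C'$ independent of $D$. For the uncertainty given by Lemma~\ref{lem:adv}, and for all $t\le t^*$,
$$P_\eta(x(t))\le Cr+\delta+c_1\eps\eta C'T+\alpha\int_t^{t^*}P_\eta(x(v))\,dv.$$
Gronwall's inequality, applied backward from $t^*$, gives $P_\eta(x_0)\le e^{\alpha T}(Cr+\delta+c_1\eps\eta C'T)$. Letting $\delta,\eta\to0$ yields $P_*(x_0)\le Ce^{\alpha T}r$. For $x_0\notin\mathcal N_\eps$, this excludes $r=0$ and shows that
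$$T_\eps(x_0,r)\ge\frac1\alpha\log\frac{P_*(x_0)}{Cr}.$$
If $\chi>0$, the choice $\alpha=\max\{\alpha_0,(c_1\eps)^{-1/\chi}\}$ satisfies \eqref{eq:alphachoice}. This proves (i) and the lower bound in (ii). If $\chi=0$, condition \eqref{eq:alphachoice} holds for all $\eps\ge1/c_1$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}
Fix $\eta>0$, and let $(\sigma_a,\ell^a)$, $0\le a\le N$, be given by \eqref{eq:recursion}.

\emph{Upper bound.} The pairs $(\sigma_a,\ell^a+\eta\one)$ form a ladder with slack $0$ and height $W(b)=w_\eta(b)+\eta$. Indeed, (L1) and (L2) follow from \eqref{eq:recursion}, and (L3) holds because $\ell^N=\sigma_N\one$. For small $\rho$, choose $\alpha\ge\alpha_0$ so that $C\rho\alpha^{W(b)}=\rho_0$, with $C$ from Proposition~\ref{prop:law}. Starting from $\rho b$, the law \eqref{eq:law} gives $\|z(t)\|\le\rho_0e^{-\alpha t}$. After a time $d\log\alpha/\alpha$, the bound \eqref{eq:finish} applies with a constant ladder of slack $0$. Hence
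\begin{equation}\label{eq:upper}
T_\eps(\rho b)\le C\rho^{1/(w_\eta(b)+\eta)}\log(1/\rho),
\end{equation}
uniformly in $\eps\le\eps_0$. Using the family $b_l=e_l$, the same bound holds for all $\|x_0\|\le\rho$, with $\max_iw_\eta(e_i)$ in place of $w_\eta(b)$.

\emph{A finite sequence of weights.} Let $\varsigma_1\le\dots\le\varsigma_{\bar\nu}$ list each of $\sigma_0,\dots,\sigma_N$ exactly $N_0$ times, and define
\begin{equation}\label{eq:derivation}
v^\nu=\max\Big\{\varsigma_\nu\one,\ \max_{\nu'<\nu}g_{\varsigma_{\nu'}}(v^{\nu'})\Big\}.
\end{equation}
This sequence is nondecreasing and, in block $a$, it is bounded above by $\ell^a$. Within that block it follows the iteration $v\mapsto\max\{v,g_{\sigma_a}(v)\}$, which is monotone and commutes with adding multiples of $\one$. By induction on $a$, the last vector of block $a$ therefore tends to $\ell^a$ as $N_0\to\infty$. Consequently,
$$W'=\max_\nu f_{\varsigma_\nu}(b,v^\nu)\ge1$$
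tends to $w_\eta(b)$. Fix $N_0$ and $\eps>0$. The constants below do not depend on $\alpha$.

Let $\alpha\ge\alpha_0$ and $\vartheta\in(0,1]$. Apply Lemma~\ref{lem:cert} with $\gamma_\nu=\gamma(\varsigma_\nu)$ and $\lambda^\nu=\vartheta^\nu\alpha^{v^\nu}$, where $\vartheta^\nu$ is the $\nu$th power of $\vartheta$. Let $q=q^1+\dots+q^k$, with $q^\nu\in Q_\nu$. Property (c) and Lemma~\ref{lem:cost} give
$$\Delta^\top|q|\ge c_2\max_{\nu\le k}\vartheta^\nu\alpha^{g_{\varsigma_\nu}(v^\nu)},$$
with $c_2$ independent of $\vartheta$. Write $\beta=\alpha^{\varsigma_k}$. By \eqref{eq:derivation}, every $\nu\le k$ satisfies
$$\lambda^\nu\le\beta\one+(\vartheta/c_2)\,\Delta^\top|q|.$$
With the choice $\vartheta=\min\{1,c_2\eps/\bar\nu\}$, it follows that
$$\sum_{\nu\le k}\lambda^\nu\le\bar\nu\beta\one+\eps\Delta^\top|q|.$$
The seminorm of $Q_1+\dots+Q_k$ is $\bar P_k=P_1+\dots+P_k$, and a sum is active exactly when all its terms are. By property (a), Lemma~\ref{lem:adv} applies to $\bar P_k$ with
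\begin{equation}\label{eq:Gamma}
\Gamma(z)=-\sum_{\nu\le k}\gamma_\nu P_\nu(x)-\bar\nu\beta\|z\|.
\end{equation}

\emph{Lower bound.} Let $\mathcal C=\{x:T_\eps(x)<1/\alpha\}$. The claim is that $\bar P_k\le C_k$ on $\mathcal C$, with constants $C_k$ independent of $\alpha$. It is proved by induction on $k$, starting from $\bar P_0=0$.

Let $x_0\in\mathcal C$, and take a controller that guarantees arrival within a time smaller than $1/\alpha$. Apply the uncertainty of Lemma~\ref{lem:adv}, with $T=1/\alpha$ and $\delta=1$, and let $t^*$ be the first time at which $x=0$. Up to $t^*$, one has $\|z\|\le\rho_1$ almost everywhere. Moreover $x(t)\in\mathcal C$ for $t\le t^*$, because the continuation of the controller after a fixed history is again a controller.

If $\varsigma_k=1$, then $\beta=\alpha$ and $\gamma_\nu=\alpha$ for all $\nu\le k$. Hence $\Gamma\ge-\alpha(\bar P_k+\bar\nu\rho_1)$ along the trajectory. The backward Gronwall inequality and $\alpha t^*\le1$ give $\bar P_k(x_0)\le e(\bar\nu\rho_1+1)$.

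If $\varsigma_k>1$, then $\gamma_k=-\beta$ and $\gamma_\nu\le\beta$ for all $\nu<k$. By \eqref{eq:Gamma} and the induction hypothesis,
$$\Gamma\ge\beta\big(P_k-\bar P_{k-1}-\bar\nu\rho_1\big)\ge\beta(\bar P_k-C'),\qquad C'=2C_{k-1}+\bar\nu\rho_1,$$
along the trajectory. Suppose that $\bar P_k(x_0)>C'+1$. Since $\bar P_k(x(t^*))=0$, there is a first time $t$ at which $\bar P_k(x(t))=C'$. Up to that time $\Gamma\ge0$, so Lemma~\ref{lem:adv} gives $\bar P_k(x(t))\ge\bar P_k(x_0)-1>C'$, a contradiction. This completes the induction.

By the claim, property (b) and Lemma~\ref{lem:cost}, the inclusion $\rho b\in\mathcal C$ implies $\rho\alpha^{W'}\le C$. For small $\rho$, the rate $\alpha=(2C/\rho)^{1/W'}$ exceeds $\alpha_0$ and violates this inequality. Therefore
\begin{equation}\label{eq:lower}
T_\eps(\rho b)\ge1/\alpha=c\,\rho^{1/W'}.
\end{equation}

\emph{Proof of (i).} Let $0<\eps\le\eps_0$. Combine \eqref{eq:upper} with \eqref{eq:lower} and let $N_0\to\infty$. All limit points of $\log\rho/\log T_\eps(\rho b)$, as $\rho\to0^+$, lie in $[w_\eta(b),w_\eta(b)+\eta]$. Since $\eta$ is arbitrary, this ratio has a limit $w(b)$, which belongs to each of these intervals. Hence $w_\eta(b)\to w(b)$, and the first formula holds. The second formula follows from the uniform version of \eqref{eq:upper} and from the first formula for $b=e_1,\dots,e_n$.

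\emph{Proof of (ii).} The left inequality holds because $D=0$ is admissible. For the right one, let $T\in(T_0(x_0),T_0(x_0)+1]$. Take a nominal trajectory $z^*$ from $x_0$ that stays in $\ZZ$ and is at the origin at time $T$. By assumption, there is also a nominal trajectory $z'$ from $x_0$ that stays in $\ZZ/(1+\vartheta)$ for all time, with $\vartheta$ as in the statement.

For $\tau\in[0,1]$, the trajectory $(1-\tau)z^*+\tau z'$ stays at distance at least $c\tau$ from the complement of $\ZZ$. Apply its input in open loop. By Gronwall's inequality, the true state deviates from the nominal one by at most $C\eps$ on $[0,T]$, uniformly in $\tau$ and $T$. For small $\eps$, the choice $\tau=C\eps/c$ therefore satisfies the constraints and gives $\|x(T)\|=O(\eps)$. By the uniform version of \eqref{eq:upper}, and since $\eta$ is arbitrary, the origin is reached within a further time $\eps^{1/\bar w-o(1)}$. Letting $T$ decrease to $T_0(x_0)$ concludes the proof.\qed

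\end{document}
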